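\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathsf G}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\calE}{\mathcal E}
\newcommand{\ELL}{\mathrm L^2}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dd}{\mathrm d}

\title{The comparison of Ideal and Hybrid Slice Sampling\\ from one orthogonality relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power, Rudolf, Sprungk and Wang compared the Dirichlet forms of Ideal and Hybrid Slice Sampling in both directions. We give a shorter, self-contained proof of their theorem, with the same rate function. Both inequalities follow from the fact that one random variable, built from a single transition of the sampler, has mean zero given the level of the slice.
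\end{abstract}

\section{Introduction}

Slice sampling \cite{Neal} is a Markov chain Monte Carlo method for a distribution that is known through an unnormalized density. Throughout, $(\G,\mathcal G,\nu)$ is a $\sigma$-finite measure space, $\varpi\colon\G\to(0,\infty)$ is measurable, and the target is
\[
 \pi(\dd x)=c^{-1}\varpi(x)\,\nu(\dd x),\qquad c=\int_\G\varpi\,\dd\nu\in(0,\infty).
\]
A transition picks a random level $t$ and then moves inside the slice $\G(t)=\{\varpi>t\}$; see Algorithm~\ref{alg}. The \emph{ideal} sampler makes this move by drawing from $\nu_t$, the normalized restriction of $\nu$ to $\G(t)$. A \emph{hybrid} sampler settles for one step of a $\nu_t$-invariant kernel $H_t$.

\begin{algorithm}
\caption{One transition from $x$ (the ideal case is $H_t(x,\cdot)=\nu_t$)}\label{alg}
\begin{algorithmic}[1]
\State Draw a level $T$ uniformly from $(0,\varpi(x))$.
\State Draw the next state $Y$ from $H_T(x,\cdot)$.
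\end{algorithmic}
\end{algorithm}

The main theorem of Power, Rudolf, Sprungk and Wang \cite{PRSW} measures the cost of this substitution. If the $H_t$ are positive, the hybrid kernel $H$ has a smaller Dirichlet form than the ideal kernel $U$. If the $H_t$ satisfy weak Poincar\'e inequalities, a weak converse holds. Their proof derives an integral representation for each of the two forms and then compares the integrands.

We work instead with the difference $\calE_\pi(U,f)-s\,\calE_\pi(H,f)$, which is the quantity that both assertions bound. When Algorithm~\ref{alg} is started from $X\sim\pi$, this difference equals $\E[f(X)R]$ for a random variable $R$ with $\E[R\mid T]=0$. We may therefore subtract from $f$ its mean on the random slice, and then the hypotheses apply exactly as they are stated.

\emph{Outline:} Section~\ref{sec:prelim} fixes notation. The theorem is stated in Section~\ref{sec:statement} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:example} gives an example.

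\subsection{Related work}

Theorem~\ref{thm:main} is due to \cite[Theorem~12]{PRSW} and uses the comparison framework of \cite{ALPW}. It was preceded by the spectral gap bounds of \cite{LR,ALV,QJW}. The two representations behind it, which in the notation below read
\begin{equation}\label{eq:old}
\begin{aligned}
 \calE_\pi(H,f)&=c^{-1}\int_\T\calE_{\nu_t}(H_t,f)\,m(t)\,\dd t,\\
 \calE_\pi(U,f)&=c^{-1}\int_\T\operatorname{Var}_{\nu_t}(f)\,m(t)\,\dd t,
\end{aligned}
\end{equation}
go back to Andrieu, Lee and Vihola \cite[Section~7]{ALV}; see also \cite[Lemma~6]{QJW}. Later work has widened the scope. Qin \cite{Qin25} obtains weak Poincar\'e comparisons from a sandwich factorization of Markov operators, and treats mixture targets in \cite{Qin26}. Gao, Roberts and Wang \cite[Lemma~3.2]{GRW} adapt the argument of \cite{PRSW} to Metropolis-within-Gibbs samplers. The route through \eqref{eq:old} is the simplest earlier proof that we know.

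That route is already elementary, so the saving here is one of steps; Remark~\ref{rem:compare} lists them. Conditioning on the level is not our idea: it is present in \cite{LR,ALV,PRSW}. Computing covariances of a data augmentation chain by conditional expectations is the technique of Liu, Wong and Kong \cite{LWK}. Our identity \eqref{eq:key} is also a linear combination of the formulas \eqref{eq:old}. The contribution is the observation that this combination can be proved directly, in one step, and that it yields both inequalities.

\section{Preliminaries}\label{sec:prelim}

For a probability measure $\mu$ we write $\mu(f)=\int f\,\dd\mu$. The inner product and norm of the real space $\ELL(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$, and $\ELL_0(\mu)$ is its subspace of functions with mean zero. Put
\[
 \|f\|_{\osc,\mu}=\operatorname{ess\,sup}_\mu f-\operatorname{ess\,inf}_\mu f\in[0,\infty],
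\]
with the convention $0\cdot\infty=0$. A $\mu$-invariant Markov kernel $P$ acts on $\ELL(\mu)$ by $Pf(x)=\int f(y)\,P(x,\dd y)$, and its \emph{Dirichlet form} is
\[
 \calE_\mu(P,f)=\langle f,f-Pf\rangle_\mu .
\]
We call $P$ \emph{positive} if $\langle f,Pf\rangle_\mu\ge0$ for every $f\in\ELL(\mu)$.

\subsection{Weak Poincar\'e inequalities}

\begin{definition}\label{def:wpi}
Let $\beta\colon(0,\infty)\to[0,\infty)$ be nonincreasing and tend to $0$ at infinity. A $\mu$-invariant kernel $P$ satisfies a weak Poincar\'e inequality (WPI) with rate $\beta$ if
\begin{equation}\label{eq:wpi}
 \|g\|_\mu^2-s\,\calE_\mu(P,g)\le\beta(s)\,\|g\|_{\osc,\mu}^2
 \qquad\text{for all } s>0,\ g\in\ELL_0(\mu).
\end{equation}
\end{definition}

\section{Hybrid and Ideal Slice Sampling}

As in \cite{PRSW}, suppose that the supremum $\|\varpi\|_\infty\in(0,\infty]$ of $\varpi$ is also its $\nu$-essential supremum, and let $\T=(0,\|\varpi\|_\infty)$. For $t\in\T$ put
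\[
 \G(t)=\{x\in\G:\varpi(x)>t\},\qquad m(t)=\nu(\G(t)),\qquad
 \nu_t=\frac{\nu(\,\cdot\cap\G(t))}{m(t)}.
\]
Here $0<m(t)\le c/t$. For each $t\in\T$ let $H_t$ be a $\nu_t$-invariant Markov kernel on $\G(t)$. As usual, $H_t(x,A\cap\G(t))$ is taken to be jointly measurable in $(x,t)$ for every $A\in\mathcal G$. The ideal and hybrid kernels are
\begin{equation}\label{eq:kernels}
\begin{aligned}
 U(x,A)&=\frac1{\varpi(x)}\int_0^{\varpi(x)}\nu_t(A)\,\dd t,\\
 H(x,A)&=\frac1{\varpi(x)}\int_0^{\varpi(x)}H_t(x,A\cap\G(t))\,\dd t .
\end{aligned}
\end{equation}
Both are $\pi$-invariant, as the proof will show in passing.

\subsection{The comparison theorem}\label{sec:statement}

\begin{assumption}\label{ass}
There is a measurable $\widetilde\beta\colon(0,\infty)\times\T\to[0,1/4]$ such that $H_t$ satisfies a WPI with rate $\widetilde\beta(\cdot,t)$ for Lebesgue-almost every $t\in\T$.
\end{assumption}

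\begin{theorem}[Power, Rudolf, Sprungk and Wang]\label{thm:main}
Let $f\in\ELL(\pi)$. If every $H_t$ is positive, then
\begin{equation}\label{eq:lower}
 \calE_\pi(H,f)\le\calE_\pi(U,f).
\end{equation}
If Assumption~\ref{ass} holds, then for every $s>0$
\begin{equation}\label{eq:upper}
 \calE_\pi(U,f)\le s\,\calE_\pi(H,f)+\beta(s)\,\|f\|_{\osc,\pi}^2,
\end{equation}
where $\beta(s)=c^{-1}\int_\T\widetilde\beta(s,t)\,m(t)\,\dd t$ is nonincreasing and tends to $0$ as $s\to\infty$.
\end{theorem}

\begin{remark}
In \cite{PRSW} the $H_t$ are reversible, positivity is part of the definition of a WPI, and $f$ has mean zero. We omit these requirements only because the proof has no use for them. The statement above thus contains the original one.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Start Algorithm~\ref{alg} from $X\sim\pi$, obtaining $T$ and $Y$. The law of $(X,T)$ on $\G\times\T$ is
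\[
 \pi(\dd x)\,\frac{\mathbf 1\{t<\varpi(x)\}}{\varpi(x)}\,\dd t
 =\frac{\mathbf 1_{\G(t)}(x)}{c}\,\nu(\dd x)\,\dd t
 =\nu_t(\dd x)\,\frac{m(t)}{c}\,\dd t .
\]
So $T$ has density $m/c$. Given $T=t$, the point $X$ has law $\nu_t$, and by invariance so does $Y$. In particular $Y\sim\pi$, so $H$ and its special case $U$ are $\pi$-invariant. Hence $f(X)$, $f(Y)$ and their common conditional mean $\nu_T(f)$ given $T$ are square-integrable.

Let $f_t=f|_{\G(t)}-\nu_t(f)$, so that $f_T\in\ELL_0(\nu_T)$ almost surely. For $s>0$ set
\[
 R=f(X)-\nu_T(f)-s\,\bigl(f(X)-f(Y)\bigr)
  =f_T(X)-s\,\bigl(f_T(X)-f_T(Y)\bigr).
\]
Then $\E[R\mid T]=0$, so $R$ is orthogonal to $\nu_T(f)$. Moreover, \eqref{eq:kernels} says that $Uf(X)=\E[\nu_T(f)\mid X]$ and $Hf(X)=\E[f(Y)\mid X]$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
 \calE_\pi(U,f)-s\,\calE_\pi(H,f)
 &=\E[f(X)\,R] &&\text{(condition on $X$)}\\
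 &=\E[f_T(X)\,R] &&\text{(orthogonality)}\\
 &=\E\bigl[\|f_T\|_{\nu_T}^2-s\,\calE_{\nu_T}(H_T,f_T)\bigr] &&\text{(condition on $T$).}
\end{aligned}
\end{equation}

For $s=1$ the last integrand is $\langle f_T,H_Tf_T\rangle_{\nu_T}$. If the $H_t$ are positive, it is nonnegative, which proves \eqref{eq:lower}.

Under Assumption~\ref{ass}, the same integrand is almost surely at most
\[
 \widetilde\beta(s,T)\,\|f_T\|_{\osc,\nu_T}^2\le\widetilde\beta(s,T)\,\|f\|_{\osc,\pi}^2,
\]
by \eqref{eq:wpi} and $\nu_t\ll\pi$. Since $\E\,\widetilde\beta(s,T)=\beta(s)$, this proves \eqref{eq:upper}. Finally, $\widetilde\beta(s,T)\downarrow0$ almost surely as $s\uparrow\infty$, so $\beta(s)\downarrow0$ by bounded convergence. \qed

\begin{remark}\label{rem:compare}
The proof in \cite[Section~3.2]{PRSW} consists of two lemmas and three propositions, and relies on a quoted lemma for the reversibility of $H$ and $U$. It rewrites the Dirichlet forms as double integrals of squared increments, both on $\G$ and on each slice. It then derives the two formulas \eqref{eq:old}, the second with the help of the double integral formula for a variance. Lastly it centres $f$ in each comparison, using that the on-slice forms ignore constants. Display \eqref{eq:key} replaces all of these steps. The two proofs share the exchange of $x$ and $t$, the bound on the oscillation, and the limit in $s$.
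\end{remark}

\begin{remark}
The quoted lemma \cite[Lemma~11]{PRSW} now comes out as a by-product. If the $H_t$ are reversible, then $(X,Y)$ and $(Y,X)$ have the same law given $T$, so $H$ is $\pi$-reversible. This applies in particular to $U$. If the $H_t$ are positive, then \eqref{eq:lower} gives
\[
 \langle f,Hf\rangle_\pi\ge\langle f,Uf\rangle_\pi=\E[f(X)\,\nu_T(f)]=\E[\nu_T(f)^2]\ge0 .
\]
\end{remark}

\section{Example: Independent Metropolis}\label{sec:example}

Let $\nu$ be a probability measure and $H_t(x,\cdot)=m(t)\,\nu_t+(1-m(t))\,\delta_x$. Since
\[
 \frac1{\varpi(x)}\int_0^{\varpi(x)}\mathbf 1_{\G(t)}(y)\,\dd t=\min\Bigl\{1,\frac{\varpi(y)}{\varpi(x)}\Bigr\},
\]
$H$ is the Independent Metropolis kernel with proposal $\nu$, as noted in \cite[Section~4.1]{PRSW}. Here $H_tf_t=(1-m(t))f_t$. A variance is at most a quarter of the squared oscillation, so \eqref{eq:key} becomes
\begin{align*}
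 \calE_\pi(U,f)-s\,\calE_\pi(H,f)
 &=\E\bigl[(1-s\,m(T))\,\|f_T\|_{\nu_T}^2\bigr]\\
 &\le\tfrac14\,\mathbb P\bigl(s\,m(T)<1\bigr)\,\|f\|_{\osc,\pi}^2 .
\end{align*}
This is the comparison obtained in \cite[Section~4.1.1]{PRSW}.

\begin{thebibliography}{99}

\bibitem{ALPW}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC.
\emph{Ann. Statist.}, 50(6):3592--3618, 2022.

\bibitem{ALV}
C.~Andrieu, A.~Lee and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24(2):842--872, 2018.

\bibitem{GRW}
M.~Gao, G.~O. Roberts and A.~Q. Wang.
Weak Poincar\'e inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers.
arXiv:2602.14692, 2026.

\bibitem{LR}
K.~{\L}atuszy\'nski and D.~Rudolf.
Convergence of hybrid slice sampling via spectral gap.
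\emph{Adv. Appl. Probab.}, 56(4):1440--1466, 2024.

\bibitem{LWK}
J.~S. Liu, W.~H. Wong and A.~Kong.
Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes.
\emph{Biometrika}, 81(1):27--40, 1994.

\bibitem{Neal}
R.~M. Neal.
Slice sampling.
\emph{Ann. Statist.}, 31(3):705--767, 2003.

\bibitem{PRSW}
S.~Power, D.~Rudolf, B.~Sprungk and A.~Q. Wang.
Weak Poincar\'e inequality comparisons for Ideal and Hybrid Slice Sampling.
arXiv:2402.13678, 2024. Numbering follows the revision of August 2025.

\bibitem{Qin25}
Q.~Qin.
On spectral gap decomposition for Markov chains.
arXiv:2504.01247, 2025.

\bibitem{Qin26}
Q.~Qin.
Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness.
arXiv:2611.20513, 2026.

\bibitem{QJW}
Q.~Qin, N.~Ju and G.~Wang.
Spectral gap bounds for reversible hybrid Gibbs chains.
arXiv:2312.12782, 2023.

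\end{thebibliography}

\end{document}
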